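# Computable Certificates for Non-Rectangular Robust MDPs: Sharp Thresholds at ℓ₃ for Evaluation and ℓ₂ for Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic certificates for robust MDPs can be stated for any uncertainty set, but without rectangularity they are defined by a nonconvex optimization problem. We determine when this problem can be solved. We measure each transition row by its relative deviation from the nominal model. The uncertainty set may be any convex set in which these deviations have bounded $\ell_p$ norm across all times, states and actions. For every fixed radius, and assuming P ≠ NP, we prove two dichotomies. The robust value of a Markov policy has a polynomial-time approximation scheme **if and only if $p\le3$**. The optimal robust value has one **if and only if $p\le2$**. Both schemes are deterministic and return two-sided certificates, and neither restricts the dimension of the uncertainty set. They also run on a sampled support, which gives computable anytime certificates for non-rectangular online planning. For $2<p\le3$, every Markov policy can be certified efficiently, yet approximating the optimal value is NP-hard even when the agent makes a single binary decision.

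## 1 Introduction

A robust Markov decision process (RMDP) evaluates a policy under the least favorable model in an uncertainty set. If the set is rectangular, nature chooses each transition row separately and dynamic programming applies (Iyengar, 2005; Nilim and El Ghaoui, 2005). Rectangularity also lets every row be wrong at once. A single budget shared by all rows is less conservative, but it destroys the Bellman recursion.

Massas and Indelman (2026) developed anytime deterministic certificates for online robust planning. They start from a ball whose distance couples time steps and state-action pairs, project it onto the sampled support, and bound the value lost in the projection. Their fixed-policy bounds hold for every uncertainty set, on the condition that one can optimize over its projection. Their optimality bounds and their planner require rectangularity. This leaves two questions. For which couplings can the fixed-policy certificate be computed? For which can optimality be certified?

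We answer both on the scale of $\ell_p$ couplings, and the answers differ. The reason can be seen from $N$ coins with bias $N^{-1/2}$, whose sum carries a constant signal. An environment that adds them needs about $\sqrt N$ states per step, so nature must perturb $N^{3/2}$ rows. The $p$-th power of its cost is $N^{(3-p)/2}$, which vanishes for $p>3$. An agent can add the coins in its own memory. Then $N$ rows suffice, and the cost $N^{(2-p)/2}$ vanishes for $p>2$. We show that these two mechanisms mark exactly where approximation becomes hard.

**Contributions.**

- We give an approximation scheme for evaluating a Markov policy over any convex set of bounded $\ell_3$ radius (Theorem 1). Such sets can have unbounded total $\chi^2$ and KL radius. The degree of the running time does not depend on the radius or the accuracy.
- We give an approximation scheme for optimal planning, over all history-dependent randomized policies, for any convex set of bounded $\ell_2$ radius (Theorem 2).
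- We prove that both exponents are sharp at every positive radius (Theorems 3 and 4). The evaluation hardness holds for the ball itself.
- We obtain computable certificates on a sampled support. Their width is controlled by the nominal missing mass, uniformly in the horizon and the state space (Corollary 2).

## 2 Related Work

Wiesemann et al. (2013) proved that policy evaluation is strongly NP-hard for general convex uncertainty sets. Mannor et al. (2012) proved hardness when a limited number of states deviate non-adaptively. Li et al. (2023) give a globally convergent method that is exponential in the dimension of the set, and an efficient method whose error scales with the degree of non-rectangularity. Kumar et al. (2025) reduce evaluation over small entrywise $L_p$ balls of stationary kernels to a matrix-norm problem. Dynamic programming over distributions on the parameter set is also possible, but requires discretizing that set (arXiv:2612.16353). The $L_p$ results of Asadi et al. (2026) concern rectangular sets, where $p$ describes a single row. In online planning, Barenboim and Indelman (2023) introduced the deterministic bounds that Massas and Indelman made robust. We know of no earlier approximation scheme for arbitrary convex couplings of unbounded dimension.

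Several of our tools have precedents. The exponent $1/3$ appears in the coin problem for read-once branching programs (Braverman et al., 2021). A potential built from pairwise value differences was used by Braverman et al. (2014). Our spectral truncations follow Frieze and Kannan (1999) and the active-subspace method (Constantine et al., 2014). Reducing robust optimization to online learning follows Ben-Tal et al. (2015). Theorem 4 uses a real-valued version of the Benaloh–Rudich secret-sharing scheme (see Beimel, 2011).

## 3 Preliminaries

We consider finite state and action spaces $\mathcal S,\mathcal A$, a horizon $H$ and a fixed initial state. The available actions may depend on the state. A *row* is a triple $x=(t,s,a)$. A non-stationary model $P$ assigns a successor distribution $P_x$ to each row, and $\mathring P$ is the nominal model. Rewards $r$ are nonnegative and sum to at most $1$ along every nominally possible trajectory. Bounded per-step rewards take this form after an affine rescaling.

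We consider models with $P_x$ supported within the support of $\mathring P_x$, and set
$$
\delta_x(P)=\max_{s':\,\mathring P_x(s')>0}\left|\frac{P_x(s')}{\mathring P_x(s')}-1\right|,\qquad
D_p(P)=\Big(\sum_x\delta_x(P)^p\Big)^{1/p}.
$$
The ball is $\mathcal B_p(\rho)=\{P:D_p(P)\le\rho\}$. It grows with $p$ and is rectangular for $p=\infty$.

An *uncertainty set* $\mathcal P$ is any nonempty compact convex subset of $\mathcal B_p(\rho)$. Its constraints may tie arbitrary rows together, for example to impose stationarity. Writing $V^\pi(P)$ for the expected return, we define
$$
V^{\pi,\mathrm{rob}}=\min_{P\in\mathcal P}V^\pi(P),\qquad V^{*,\mathrm{rob}}=\max_\pi V^{\pi,\mathrm{rob}}.
$$
The maximum is over history-dependent randomized policies. A *Markov* policy depends only on $(t,s)$ and may randomize.

We access $\mathcal P$ through a *linear oracle*, which returns a member of $\mathcal P$ minimizing a given linear function up to a prescribed error. Balls and explicitly given polytopes have polynomial-time oracles. We count arithmetic operations and treat symmetric eigendecomposition as a polynomial-time primitive. Every step has an error tolerance, so polynomial precision suffices. The symbol $F(\rho,\varepsilon)$ denotes a computable function of $\rho$ and $\varepsilon$ alone.

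## 4 Simplified Robust MDP

Suppose that rewards lie in $[0,1/H]$ and that a planner has sampled a set $\widehat{\mathcal S}_t$ of states at each depth $t$. Following Massas and Indelman, we leave the transition probabilities into these sets unchanged and merge the remaining mass into an absorbing outside state. Unlike them, we identify equal states at equal depths.

The *lower model* pays $0$ per step in the outside state, and the *upper model* pays $1/H$. Their values satisfy
$$
\widehat V^{\pi}_-(P)\le V^\pi(P)\le\widehat V^{\pi}_+(P)\le\widehat V^{\pi}_-(P)+\Pr\nolimits_{\pi,P}(\text{leave the support}).\tag{1}
$$
Merging is linear and does not increase any $\delta_x$. The projected uncertainty set is therefore convex, has radius at most $\rho$, and inherits a linear oracle. If $\mathcal P$ is a ball, its projection is the ball of the simplified model, because outside mass can be split in the nominal proportions. In that case the oracle never touches an unsampled state.

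## 5 Anytime Deterministic Guarantees

### 5.1 Fixed-Policy Guarantees

**Theorem 1 (Fixed-policy certificates for $p\le3$).** *Let $\mathcal P\subseteq\mathcal B_3(\rho)$, let $\pi$ be Markov, and let $\varepsilon>0$. A deterministic algorithm finds $\widehat P\in\mathcal P$ with*
$$
V^\pi(\widehat P)-\varepsilon\le V^{\pi,\mathrm{rob}}\le V^\pi(\widehat P).
$$
*It uses $F(\rho,\varepsilon)$ oracle calls and $F(\rho,\varepsilon)\cdot\mathrm{poly}(H,|\mathcal S|,|\mathcal A|)$ operations.*

See Appendix A.2 for the proof. Its starting point is that the influences of the rows of any Markov chain have bounded $\ell_{3/2}$ norm. The same fact gives a certificate in closed form.

**Corollary 1 (Closed-form certificate).** *For every Markov policy $\pi$ and every model $P$,*
$$|V^\pi(P)-V^\pi(\mathring P)|\le4D_3(P).$$

### 5.2 Optimality Guarantees

**Theorem 2 (Optimality certificates for $p\le2$).** *Let $\mathcal P\subseteq\mathcal B_2(\rho)$, $\kappa=e^{\rho^2}-1$ and $\varepsilon\in(0,1)$. A deterministic algorithm finds a randomized policy $\bar\pi$ and numbers $L,U$ with*
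$$
L\le V^{\bar\pi,\mathrm{rob}}\le V^{*,\mathrm{rob}}\le U\le L+\varepsilon .
$$
*It uses $F(\rho,\varepsilon)$ oracle calls and $F(\rho,\varepsilon)\cdot H^{O(1+\kappa/\varepsilon^2)}\cdot\mathrm{poly}(|\mathcal S|,|\mathcal A|)$ operations. The bound $U$ is witnessed by a mixture of $O(1+\kappa/\varepsilon^2)$ models from $\mathcal P$.*

See Appendix A.3 for the proof. Applying the two theorems to the simplified models gives certificates from any sampled support.

**Corollary 2 (Certificates from a sampled support).** *For all $\rho,\varepsilon>0$ there is $q_0(\rho,\varepsilon)>0$ with the following properties.*

1. *If $\mathcal P\subseteq\mathcal B_3(\rho)$ and $\pi$ is Markov, every support yields a computable interval containing $V^{\pi,\mathrm{rob}}$. Its width is at most $\varepsilon$ once the nominal probability that $\pi$ leaves the support is at most $q_0$.*
2. *If $\mathcal P\subseteq\mathcal B_2(\rho)$, every support yields a policy and a computable interval containing both its robust value and $V^{*,\mathrm{rob}}$. The width is at most $\varepsilon$ once every policy has nominal leaving probability at most $q_0$.*

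*The costs are those of Theorems 1 and 2, with the support size in place of $|\mathcal S|$.*

See Appendix A.4 for the proof.

## 6 Algorithms

**Evaluation.** Fix a Markov policy, and let $d_x$ be its nominal probability of visiting row $x$. For a signed reward $\psi$ on rows, let $V_\psi$ be its nominal value function. Let $[\psi]$ be the root mean square of the total reward $\sum_t\psi(x_t)$ along a nominal trajectory. This is a Euclidean seminorm whose Gram matrix consists of the probabilities of visiting two given rows. For $x=(t,s,a)$ define
$$
(T_P\psi)(x)=\sum_{s'}(P_x-\mathring P_x)(s')\,V_\psi(t+1,s').
$$
The value function under $P$ is the nominal value function of the reward $\psi$ that solves $\psi=r+T_P\psi$. Since $T_P$ is nilpotent,
$$
V^\pi(P)=\sum_{j\ge0}\langle d,T_P^{\,j}r\rangle .\tag{2}
$$
Algorithm 1 guesses the first iterates in (2). Once they are guessed, finding a consistent model is a convex problem.

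> **Algorithm 1: certified evaluation**
> 1. Choose $n$ and $\eta$, depending only on $\rho$ and $\varepsilon$.
> 2. List all chains $\psi_0=r,\psi_1,\dots,\psi_n$ in which $\psi_{j+1}$ belongs to the $\eta$-net that Lemma 3 computes for $\psi_j$.
> 3. For each chain, minimize $\sum_{j<n}[T_P\psi_j-\psi_{j+1}]^2$ over $P\in\mathcal P$, up to error $\eta^2$.
> 4. Among the models found, return the one with the least value $V^\pi(P)$.

**Planning.** Lemma 4 gives a Hilbert-space representation $V^\pi(P)=V^\pi(\mathring P)+\langle c^\pi,\Phi(P)\rangle$, valid for all policies, with $\|c^\pi\|\le\frac12$ and $\|\Phi(P)\|^2\le\kappa$. In Algorithm 2, nature runs a no-regret method in this space and the agent best-responds.

> **Algorithm 2: certified planning** (gap $5\varepsilon/2$)
> 1. Set $N=\lceil\kappa/\varepsilon^2\rceil$ and $m=\lceil32\kappa/\varepsilon^2\rceil$.
> 2. For $n=1,\dots,N$:
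>    - Let $z_n$ be the projection of $-2\varepsilon\sum_{j<n}c^{\pi_j}$ onto the closed convex hull of $\Phi(\mathcal P)$. Find a mixture $\mu_n$ of at most $m$ models with $\|\mathbb E_{\mu_n}\Phi-z_n\|\le\varepsilon$.
>    - Find a policy $\pi_n$ that is $\varepsilon$-optimal against $\mu_n$, and set $v_n=\mathbb E_{\mu_n}V^{\pi_n}(P)$.
> 3. Return the policy $\bar\pi$ that follows a uniformly chosen $\pi_n$, together with $L=\frac1N\sum_nv_n-\frac32\varepsilon$ and $U=\min_nv_n+\varepsilon$.

## 7 Hardness Results

Neither exponent can be increased, however small the radius.

**Theorem 3 (Evaluation for $p>3$).** *Fix $3<p<\infty$ and $\rho>0$. Approximating the robust value within $1/300$ is NP-hard, even with one action and $\mathcal P=\mathcal B_p(\rho)$.*

**Theorem 4 (Planning for $p>2$).** *Fix $2<p<\infty$ and $\rho>0$. There is $\varepsilon_0>0$ such that approximating $V^{*,\mathrm{rob}}$ within $\varepsilon_0$ is NP-hard. This holds even if $\mathcal P\subseteq\mathcal B_p(\rho)$ is an affine image of a cube, every nominal row is deterministic or a fair coin, and the agent makes one binary decision.*

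See Appendices A.5 and A.6 for the proofs. By inclusion, both hardness results extend to convex subsets of $\mathcal B_\infty(\rho)$. With Theorems 1 and 2, they give the two dichotomies.

**Total variation.** Suppose that the positive nominal probabilities in all uncertain rows are at least a constant $c\in(0,\frac12]$. Then $2\,\mathrm{TV}_x\le\delta_x\le\mathrm{TV}_x/c$, so both schemes apply when rows are measured in total variation. The hard instances need uncertainty only in fair coins, where $\delta_x=2\,\mathrm{TV}_x$. (For Theorem 3, freeze the rows in stages 1 and 3 of the construction.) The thresholds for this class are therefore also $3$ and $2$.

## 8 Conclusion

Deterministic robust certificates remain computable under arbitrary convex coupling, up to a sharp limit on the shared budget. The limit is $\ell_3$ for evaluating a Markov policy and $\ell_2$ for certifying optimality. Between the two, hardness comes from what the agent can infer about the model.

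The schemes establish tractability, and their constants are far too large for direct use. One case remains open: planning when $\mathcal P$ is exactly the ball $\mathcal B_p(\rho)$ and $2<p\le3$.

## Appendix A: Mathematical Analysis and Proofs

### A.1 Standard tools

Let $\mathcal C$ be a compact convex subset of a Hilbert space whose points have norm at most $R$.

**Fact 1 (Frank–Wolfe; see Jaggi, 2013).** Given $y$ and a linear oracle for $\mathcal C$ with error $\beta$, $m$ Frank–Wolfe steps return a convex combination of $m$ oracle outputs that minimizes $\frac12\|z-y\|^2$ over $\mathcal C$ up to error $\beta+8R^2/(m+2)$. Each query is the current gradient $z-y$.

**Fact 2 (Covering).** Given an orthogonal projection $\Pi$ of rank $k$ and $\xi>0$, one can list points of $\mathcal C$ so that every $z\in\mathcal C$ has a listed $z'$ with $\|\Pi(z-z')\|\le\xi$. The list size and the number of oracle calls depend only on $k$, $R$ and $\xi$.

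To see this, take a $\xi/3$-net of the radius-$R$ ball in the range of $\Pi$. For each net point, use Fact 1 to find a point of $\mathcal C$ whose projection is closest to it, up to error $\xi/3$.

**Fact 3 (Regularized leader; Shalev-Shwartz, 2012).** If $z_n$ is the projection of $-\gamma\sum_{j<n}c_j$ onto $\mathcal C$, then every $z\in\mathcal C$ satisfies
$$\sum_n\langle c_n,z_n-z\rangle\le \frac{R^2}{2\gamma}+\gamma\sum_n\|c_n\|^2 .$$

### A.2 Proof of Theorem 1 and Corollary 1

Discard the rows with $d_x=0$, which no admissible model reaches. Let $G(y\mid x)$ be the nominal probability of visiting row $y$ when starting from row $x$, with $G(x\mid x)=1$. Define
$$
\|\psi\|=\max_x\sum_yG(y\mid x)|\psi(y)|,\qquad \bar V_\psi(x)=\mathbb E_{s'\sim\mathring P_x}V_\psi(t+1,s'),
$$
$$
m_x(\psi)=\mathbb E_{s'\sim\mathring P_x}\big|V_\psi(t+1,s')-\bar V_\psi(x)\big| .
$$
Then $\|r\|\le1$ and $|\langle d,\psi\rangle|\le[\psi]$. The rows of $P-\mathring P$ sum to zero, so
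$$
T_P\psi=u\,m(\psi)\quad\text{for some }u\text{ with }|u_x|\le\delta_x(P),\tag{3}
$$
where the product is taken row by row.

Let $e$ be either $d$ or $G(\cdot\mid x)$, and let $\mathbb E_e$ refer to the corresponding starting point. Bound the square of a sum by twice the sum over ordered pairs, and apply the Markov property. This gives
$$
\mathbb E_e\Big(\sum_t\psi(x_t)\Big)^2\le2\|\psi\|\sum_ye_y|\psi(y)|\le2\|\psi\|^2 .\tag{4}
$$

**Lemma 1 (Cubic inequality).** *For every such $e$,*
$$\sum_y\big(e_ym_y(\psi)\big)^{3/2}\le2\|\psi\|^{3/2}.$$
*If $\|u\|_3\le\rho$, then*
$$
\|u\,m(\psi)\|\le2\rho\|\psi\|,\qquad [u\,m(\psi)]\le3\rho\,\|\psi\|^{2/3}[\psi]^{1/3}.\tag{5}
$$

*Proof.* Write $m=m(\psi)$. The differences $V_\psi(t+1,s_{t+1})-\bar V_\psi(x_t)$ are among the orthogonal increments of the Doob martingale of the total reward. Hence
$$\sum_ye_ym_y^2\le\mathbb E_e\Big(\sum_t\psi(x_t)\Big)^2.$$

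Next, run two independent nominal trajectories from the same start, and put $\Gamma_t=\mathbb E|\bar V_\psi(x_t)-\bar V_\psi(x_t')|$. We claim that
$$
\Gamma_t+\sum_{y\text{ at time }t}e_y^2m_y\le\mathbb E\big|V_\psi(t+1,s_{t+1})-V_\psi(t+1,s'_{t+1})\big|\le\Gamma_{t+1}+2\,\mathbb E|\psi(x_{t+1})| .
$$
For the left inequality, condition on $(x_t,x_t')$. If the rows differ, apply Jensen's inequality. If both equal $y$, the contribution to $\Gamma_t$ is zero, while the middle expression is at least $m_y$. The right inequality is Jensen's inequality over the next actions.

At the last step both $\bar V_\psi$ and $m$ vanish. Summing over $t$ therefore gives $\sum_ye_y^2m_y\le2\|\psi\|$. By Cauchy–Schwarz,
$$
\sum_y(e_ym_y)^{3/2}\le\Big(\sum_ye_y^2m_y\Big)^{1/2}\Big(\sum_ye_ym_y^2\Big)^{1/2}\le(2\|\psi\|)^{1/2}\Big(\mathbb E_e\Big(\sum_t\psi(x_t)\Big)^2\Big)^{1/2}.
$$
With (4), this proves the first claim. Hölder's inequality then gives the first bound in (5). For $e=d$ it also gives
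$$\sum_yd_y|u_y|m_y\le\rho(2\|\psi\|)^{1/3}[\psi]^{2/3}.$$
Substituting these two bounds into (4), applied to $um$, gives the second bound in (5). ∎

**Proof of Corollary 1.** Let $D=D_3(P)$. If $D\le\frac14$, then (2), (3) and (5) bound the difference by $\sum_{j\ge1}(2D)^j\le4D$. Otherwise the claim is trivial. ∎

**Lemma 2 (Truncation).** *If $D_3(P)\le\rho$ and $K=128\rho^3+1$, then*
$$\|T_P^{\,j}r\|\le\big((j+1)(1+4\rho)\big)^K2^{-j}.$$

*Proof.* Partition time greedily into maximal intervals with $\sum\delta_x^3\le1/64$. A time step that exceeds this bound by itself forms its own interval. Any two consecutive intervals together exceed $1/64$, so there are $k\le K$ intervals.

Write $T_P=T_1+\dots+T_k$, where $T_i$ retains the rows of interval $i$. The value $(T_P\psi)(x)$ depends only on $\psi$ at strictly later times. Thus $T_iT_l=0$ for $i>l$, and $T_i^2=0$ if interval $i$ is a single step. It follows that $T_P^{\,j}$ is a sum of at most $(j+1)^K$ products $T_1^{j_1}\cdots T_k^{j_k}$.

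In a nonzero product, at most $K$ factors come from single steps, and each has norm at most $2\rho$ by (5). Every other factor has norm at most $\frac12$. ∎

The next lemma is the main step. The space of perturbations has unbounded dimension, but its effect on a given reward can be covered by boundedly many points.

**Lemma 3 (Dimension-free nets).** *Given $\psi$ with $\|\psi\|\le B$ and $\eta>0$, one can compute a list of rewards, each of norm at most $2\rho B$, with the following property. Every $P\in\mathcal B_3(\rho)$ satisfies $[T_P\psi-\psi']\le\eta$ for some listed $\psi'$. The list size depends only on $\rho,B,\eta$, and the time is polynomial when these are fixed.*

*Proof.* By (3) and scaling, it suffices to cover $\{um:\|u\|_3\le1\}$, where $m=m(\psi)$ and $\|\psi\|\le1$. Rows with $m_x=0$ play no role. Put $w_x=(d_xm_x)^{1/2}$ and $\nu_x=w_x^3$. Lemma 1 gives $\sum_x\nu_x\le2$.

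*Step 1: clipping.* Fix $K\ge1$, and let $u'$ be the restriction of $u$ to the rows with $|u_x|>Kw_x$. Then
$$\sum_xd_x|u'_x|m_x=\sum_xw_x^2|u'_x|\le K^{-2},$$
and $\|u'm\|\le2$ by (5). So $[u'm]\le2/K$ by (4). It remains to cover the rewards $\varphi wm$, where $\varphi$ ranges over
$$
\mathcal C=\Big\{\varphi:\ |\varphi_x|\le K\text{ for all }x,\ \ \sum_x\nu_x|\varphi_x|^3\le1\Big\}.
$$
Each of these rewards has norm at most $2$. Linear optimization over $\mathcal C$ is a separable convex problem.

*Step 2: the kernel is almost bounded.* Define $J(x,y)=\Pr(\text{visit both }x\text{ and }y)/(d_xd_y)$ under the nominal model. Since $w_xm_x=\nu_x/d_x$,
$$
[\varphi wm]^2=\sum_{x,y}\nu_x\nu_yJ(x,y)\varphi_x\varphi_y .
$$
If $y$ is not earlier than $x$, then $J(x,y)=G(y\mid x)/d_y$. Hence, for any $\Lambda>0$,
$$
\begin{aligned}
\sum_{x,y:\,J(x,y)>\Lambda}\nu_x\nu_yJ(x,y)
&\le2\sum_x\nu_x\sum_{y:\,G(y\mid x)>\Lambda d_y}G(y\mid x)\,d_y^{1/2}m_y^{3/2}\\
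&\le2\Lambda^{-1/2}\sum_x\nu_x\sum_y\big(G(y\mid x)m_y\big)^{3/2}\ \le\ 8\Lambda^{-1/2}.
\end{aligned}
$$
The last step applies Lemma 1 to the chain started at $x$.

*Step 3: spectral truncation.* The kernel $J\mathbf 1\{J\le\Lambda\}$ defines a self-adjoint operator on $L^2(\nu)$ with Hilbert–Schmidt norm at most $2\Lambda$. Let $\Pi$ project onto its eigenvectors whose eigenvalues exceed $\zeta$ in absolute value. The rank of $\Pi$ is at most $4\Lambda^2/\zeta^2$.

For $\varphi,\varphi'\in\mathcal C$ we have $|\varphi-\varphi'|\le2K$ and $\|\varphi-\varphi'\|_{L^2(\nu)}^2\le8K^2$. Therefore
$$
[(\varphi-\varphi')wm]^2\le32K^2\Lambda^{-1/2}+8K^2\zeta+2\Lambda\|\Pi(\varphi-\varphi')\|_{L^2(\nu)}^2 .
$$
Apply Fact 2 to $\mathcal C$ and $\Pi$ with accuracy $\xi$. Choosing $K$, $\Lambda$, $\zeta$ and $\xi$ in this order makes the total error as small as required. ∎

**Proof of Theorem 1.** By Lemma 2, there is $n=n(\rho,\varepsilon)$ such that the terms of (2) with $j>n$ contribute at most $\varepsilon/4$ for every $P\in\mathcal P$. Put $B=\max(1,2\rho)^n$. For $j\le n$, the chain elements $\psi_j$ and the iterates $T_P^{\,j}r$ have norm at most $(2\rho)^j\le B$.

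Let $\eta'=\sqrt{n+1}\,\eta$. Say that $P$ *fits* a chain if $[T_P\psi_j-\psi_{j+1}]\le\eta'$ for all $j<n$. In that case, (5) shows that the errors $E_j=[T_P^{\,j}r-\psi_j]$ satisfy
$$
E_0=0,\qquad E_{j+1}\le3\rho(2B)^{2/3}E_j^{1/3}+\eta' .
$$
Choose $\eta=\eta(\rho,\varepsilon)$ so small that this recursion forces $\sum_{j\le n}E_j\le\varepsilon/4$. Every model that fits a chain then has value within $\varepsilon/2$ of $\sum_{j\le n}\langle d,\psi_j\rangle$.

Let $P^*$ be a worst-case model. By Lemma 3, some listed chain satisfies $[T_{P^*}\psi_j-\psi_{j+1}]\le\eta$ for all $j<n$. For this chain, Step 3 of Algorithm 1 returns a model with objective at most $(n+1)\eta^2$. That model and $P^*$ both fit the chain, so their values differ by at most $\varepsilon$.

Finally, the number of chains depends only on $\rho$ and $\varepsilon$. The map $P\mapsto(T_P\psi_j)_{j<n}$ is affine, and by (4) its image has Euclidean seminorm at most $\sqrt{2n}\,B$. Fact 1 therefore implements Step 3 with $F(\rho,\varepsilon)$ oracle calls. ∎

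### A.3 Proof of Theorem 2

For each row $x$, choose an orthonormal basis $(e_{x,i})_i$ of the mean-zero functions in $L^2(\mathring P_x)$. Write $P_x/\mathring P_x=1+\sum_i\theta_{x,i}e_{x,i}$. The vector $\theta$ is an affine coordinate for $P$, and
$$\|\theta\|^2=\sum_x\chi^2(P_x\|\mathring P_x)\le\rho^2 .$$
Let $\Phi(\theta)=(\theta^\alpha/\sqrt{\alpha!})_{\alpha\ne0}$, indexed by multi-indices. Then $\langle\Phi(\theta),\Phi(\theta')\rangle=e^{\langle\theta,\theta'\rangle}-1$.

**Lemma 4 (Representation).** *For every policy $\pi$, the value $V^\pi(\theta)$ is a multilinear polynomial of the form $v+\langle c^\pi,\Phi(\theta)\rangle$, where $v=V^\pi(\mathring P)$ and $\|c^\pi\|^2\le v(1-v)$.*

*Proof.* Draw a successor $Y_x$ for every row, independently. Let $R(Y)\in[0,1]$ be the expected return when each row $x$ leads to $Y_x$. An episode uses each row at most once, so $V^\pi(P)$ is the mean of $R$ under $\bigotimes_xP_x$.

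The density of this law with respect to the nominal product law is $\prod_x(1+\sum_i\theta_{x,i}e_{x,i}(Y_x))$. Expanding the product shows that the coefficients of $V^\pi$ are the coefficients of $R$ in the orthonormal product basis (Efron and Stein, 1981). The squares of the nonconstant coefficients sum to $\operatorname{Var}R\le v(1-v)$. ∎

**Lemma 5 (Relevant directions).** *Let $\pi$ have $M$ memory states, put $f=V^\pi$, and let $k\ge1$. In time polynomial in $M,H,|\mathcal S|,|\mathcal A|$, one can find a subspace of dimension at most $k$ with the following property. If the range of an orthogonal projection $\Pi$ contains this subspace, then*
$$|f(\theta)-f(\Pi\theta)|\le\frac{\rho e^{\rho^2}}{2\sqrt k}\qquad\text{whenever }\|\theta\|\le\rho .$$
*Moreover, $f$ is $e^{\rho^2}$-Lipschitz on this ball.*

*Proof.* Write $f=\sum_Ic_I\theta^I$. Let $\xi$ have independent coordinates, uniform on $\pm2^{-1/2}$, and set $\Sigma=\mathbb E[\nabla f(\xi)\nabla f(\xi)^\top]$. By Lemma 4,
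$$\operatorname{tr}\Sigma=\sum_I|I|\,2^{1-|I|}c_I^2\le\tfrac14 .$$
For a direction $u$, write $\partial_uf=\sum_Ib_I\theta^I$. Cauchy–Schwarz gives
$$
|\partial_uf(\theta)|^2\le\Big(\sum_Ib_I^22^{-|I|}\Big)\prod_i(1+2\theta_i^2)\le(u^\top\Sigma u)\,e^{2\|\theta\|^2}.
$$
This proves the Lipschitz bound. Take the span of the top $k$ eigenvectors of $\Sigma$. Then $u=\theta-\Pi\theta$ satisfies $u^\top\Sigma u\le\rho^2/(4k)$, and integrating along the segment from $\Pi\theta$ to $\theta$ proves the approximation bound.

To compute $\Sigma$, write $f$ as a product of $H$ transfer matrices on state-memory pairs, with one extra coordinate that accumulates reward. The $t$-th matrix is affine in the coordinates at time $t$, and a partial derivative changes only one factor. By independence across time, each entry of $\Sigma$ is a product of expected Kronecker products of two such matrices. These have polynomial size and explicit entries. ∎

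**Lemma 6 (Best response).** *Given a mixture $\mu$ of $m$ models, one can find a policy that is $\varepsilon$-optimal against $\mu$ and has*
$$M=\big(O(H^2\varepsilon^{-1}\log(2|\mathcal S|H/\varepsilon))\big)^m$$
*memory states. The time is polynomial in $M,H,|\mathcal S|,|\mathcal A|$.*

*Proof.* Put $\beta=\varepsilon/(2H)$. In each model, set the entries below $\beta/|\mathcal S|$ to zero and round the others down to powers of $(1+\beta)^{-1}$. Each row loses at most $2\beta$ of its mass, so every policy loses between $0$ and $\varepsilon$ of its value.

The vector $\lambda$ of the $m$ rounded likelihoods of a history takes at most $M$ values. Let $\tilde P_x(s')$ be the vector of the $m$ rounded probabilities, and let $\circ$ be the coordinatewise product. With $x=(t,s,a)$ and $W_H=0$, the recursion
$$
W_t(s,\lambda)=\max_a\Big\{r(s,a)\sum_i\mu_i\lambda_i+\sum_{s'}W_{t+1}\big(s',\lambda\circ\tilde P_x(s')\big)\Big\}
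$$
maximizes the rounded objective exactly over all policies. Its maximizer needs only $\lambda$ as memory. ∎

**Proof of Theorem 2.** We analyze Algorithm 2. Running it with accuracy $2\varepsilon/5$ then gives the statement.

*Correctness.* Fact 3 with $\gamma=2\varepsilon$ bounds the average regret by $\kappa/(4\varepsilon N)+\varepsilon/2\le\varepsilon$. So every $P\in\mathcal P$ satisfies
$$
V^{\bar\pi}(P)\ge\frac1N\sum_n\big(V^{\pi_n}(\mathring P)+\langle c^{\pi_n},z_n\rangle\big)-\varepsilon\ge\frac1N\sum_nv_n-\frac32\varepsilon=L .
$$
No policy earns more than $v_n+\varepsilon$ against $\mu_n$, so $V^{*,\mathrm{rob}}\le U$. By definition, $U-L\le5\varepsilon/2$.

*Implementation.* Lemma 6 supplies $\pi_n$. To obtain $\mu_n$, apply Fact 1 with $m$ steps and oracle error $\varepsilon^2/4$. The objective error is at most $\varepsilon^2/2$, so by strong convexity the result is within $\varepsilon$ of $z_n$.

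Each Frank–Wolfe query asks us to minimize over $\mathcal P$ a function that, up to a constant, equals
$$
g(\theta)=\sum_i\mu_i\,e^{\langle\theta_i,\theta\rangle}+2\varepsilon\sum_{j<n}V^{\pi_j}(\theta).
$$
Here the $\theta_i$ and $\mu_i$ are the models and weights of the current iterate. Let $\Pi$ project onto the span of the $\theta_i$ and of the subspaces that Lemma 5 gives for the $\pi_j$. Its rank is at most $m+Nk$.

The first sum in $g$ is unchanged by $\Pi$. For a suitable $k=k(\rho,\varepsilon)$, we therefore have $|g(\theta)-g(\Pi\theta)|\le\varepsilon^2/16$ on the ball $\|\theta\|\le\rho$. The Lipschitz constant of $g$ on this ball is bounded in terms of $\rho$ and $\varepsilon$. Evaluating $g$ on a sufficiently fine list from Fact 2 thus finds a minimizer up to error $\varepsilon^2/4$.

The number of oracle calls depends only on $\rho$ and $\varepsilon$. The running time follows from Lemmas 5 and 6 and the inequality $(\log|\mathcal S|)^j\le j!\,|\mathcal S|$. ∎

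### A.4 Proof of Corollary 2

Apply Theorem 1 or Theorem 2 with accuracy $\varepsilon/4$ to the lower and upper models. Take the lower endpoint and the policy from the lower model, and the upper endpoint from the upper model. Extend the policy arbitrarily outside the support. By (1), the interval is valid, and its width is at most $\varepsilon/2$ plus the largest leaving probability.

The leaving probability is the value of a reward $r'$ that pays $1$ on first leaving the support. Let $q$ be its nominal value.

In case 2, Lemma 4 bounds the leaving probability under every admissible model by $q+\sqrt{\kappa q}$.

In case 1, we have $\|r'\|\le1$ and $[r']=\sqrt q$. Use Lemma 2 to truncate (2) with error $\varepsilon/4$. By (5), each remaining term tends to zero with $q$, at a rate depending only on $\rho$ and its index.

In both cases, a sufficiently small $q_0(\rho,\varepsilon)$ makes the leaving probability at most $\varepsilon/2$. ∎

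### A.5 Proof of Theorem 3

Call $\sum_x\delta_x^p$ the *cost* of a perturbation. A coin has *bias* $b$ if it shows heads with probability $(1+b)/2$. Relative to a fair coin, its deviation is $|b|$.

We reduce from Label Cover. An instance consists of a biregular bipartite graph $(X,Y,E)$, two label sets, and a map $g_{uv}$ from labels of $u\in X$ to labels of $v\in Y$ for each edge. A labeling satisfies the edge if $g_{uv}$ sends the label of $u$ to the label of $v$. For every $\eta>0$, there are constant-size label sets for which it is NP-hard to distinguish two cases: some labeling satisfies all edges, or no labeling satisfies more than an $\eta$ fraction (Arora et al., 1998; Raz, 1998; Feige, 1998).

**Meters.** A *meter* of width $w$, a multiple of $4$, is a fair random walk on $\{-w,\dots,w\}$. It starts at $0$, is absorbed at $\pm w$, and runs for $w^2$ steps. If it ends at $S$, it pays $\frac12-\frac S{2w}$. Its nominal value is $\frac12$, and it has at most $2w^3$ uncertain rows. Its *loss* is $\frac12$ minus its value. Put $c_w=2w^{3-p}$.

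Giving every step the upward bias $1/w$ costs at most $c_w$. By Kolmogorov's inequality, the biased walk is absorbed within $w^2/8$ steps with probability at most $8/49$. It therefore moves for at least $w^2/16$ steps in expectation. So $\mathbb ES\ge w/16$, and the loss is at least $1/32$.

Conversely, Corollary 1 and Hölder's inequality show that any perturbation of cost $c$ has loss at most
$$
4(2w^3)^{1/3-1/p}c^{1/p}\le6(c/c_w)^{1/p}.\tag{6}
$$

**Switches.** A *switch* is the same walk with width $W$, and it outputs whether its final position is positive. Bias $\pm K/W$ forces either output, except with probability at most $e^{-2K}+e^{-K^2/2}$. The first term bounds absorption on the wrong side, and the second is Hoeffding's bound for the unstopped walk. The cost is at most $2K^pW^{3-p}$.

**The chain.** There is one meter of width $w$ for each $v\in Y$ and each label of $v$. The chain has four stages.

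1. One row chooses $u\in X$ uniformly.
2. A complete binary tree of switches, private to $u$, chooses a label $i$. Labels are repeated as needed to fill the leaves.
3. One row chooses a neighbor $v$ of $u$ uniformly.
4. The chain enters the meter $(v,g_{uv}(i))$.

Let $w\ge4$ be the least power of two with $|Y|c_w\le\rho^p/2$. By taking disjoint copies of the instance, we may assume $w>4$. Minimality then gives $\rho^p\le2^p|Y|c_w$.

Choose a constant $K$ so that a prescribed path in a switch tree is followed with probability at least $\frac12$. Choose $W\ge K$ so that biasing all switches costs at most $\rho^p/2$. Since $p>3$, both $w$ and $W$ are polynomial in the instance size.

**Satisfiable instances.** Nature steers each $u$ to its label and biases the meter of each $v$'s label. This costs at most $\rho^p$. No meter has negative loss, so the value is at most $\frac12-\frac1{64}$.

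**Instances of value at most $\eta$.** Fix any $P\in\mathcal B_p(\rho)$ and a constant $\tau>0$. Let $L_v$ be the set of labels of $v$ whose meters have loss greater than $\tau$. By (6), $\sum_v|L_v|\le k|Y|$, where $k=(12/\tau)^p$.

Suppose first that the rows in stages 1 and 3 are nominal. Then $(u,v)$ is a uniform edge, and the law of $i$ given the edge depends only on $u$. Markov's inequality gives $\Pr(|L_v|>k/\tau)\le\tau$.

Now label each $u$ according to its law of $i$, and label each $v$ uniformly from $L_v$ when this set is nonempty. This labeling satisfies at most an $\eta$ fraction of the edges, so
$$\Pr\big(g_{uv}(i)\in L_v,\ |L_v|\le k/\tau\big)\le\eta k/\tau .$$

Perturbing stages 1 and 3 multiplies these probabilities by at most $(1+\rho)^2$. The total loss is therefore at most
$$\tau+(1+\rho)^2(\tau+\eta k/\tau).$$
Choosing first $\tau$ and then $\eta$ makes this at most $1/128$. The robust values in the two cases thus differ by at least $1/128>2/300$. ∎

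### A.6 Proof of Theorem 4

We reduce from 3SAT. Nature will be able to hide a number $\sigma$ from the agent exactly when the formula is satisfiable.

**A randomized test.** Let $y\in[-1,1]^n$ have one coordinate per variable. A *read* of variable $i$ is the majority of $N$ coins of bias $y_i\Lambda/\sqrt N$, where $N$ is odd. The test makes 40 passes through the clauses. Each time it meets a clause, it reads the three variables afresh. It accepts if every clause is satisfied every time.

Let $Q$ be the number of reads, and choose an integer $\Lambda$ with $\Lambda^2\ge2\ln(100Q)$. If $y\in\{\pm1\}^n$ is a satisfying assignment, Hoeffding's inequality shows that the test accepts with probability at least $0.99$.

If the formula is unsatisfiable, then for every $y$ the signs of $y$ falsify some clause. Each reading of that clause fails with probability at least $1/8$. The test therefore accepts with probability at most $(7/8)^{40}<0.01$.

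Represent the test by a layered deterministic branching program that reads its $\ell=QN$ coins in order. The program has a start node $o$, two final nodes $\mathrm{acc}$ and $\mathrm{rej}$, and $W=\mathrm{poly}(Q,N)$ nodes in total. Each nonfinal node has one outgoing edge for heads and one for tails.

**Parameters.** Put $\lambda=1/(100W)$. Nature chooses $y$, a number $\sigma\in[-1,1]$, and a potential $u_v\in[-1,1]$ for every node other than $o$ and $\mathrm{rej}$. We set $u_o=0$ and $u_{\mathrm{rej}}=\lambda\sigma$.

**The environment.** The environment does not track the program. For each layer in turn, it flips that layer's test coin. The outcome *selects* one outgoing edge $(v,v')$ at every node $v$ of the layer. For each selected edge, the environment then flips $N'$ coins of bias $(u_{v'}-u_v)\Lambda'/\sqrt{N'}$, where $\Lambda'=\lceil100\sqrt\ell/\lambda\rceil$. Each of these coins leads to one of two states, which then merge. The agent thus observes every outcome.

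After the last layer, the agent chooses $a\in\{\pm1\}$. A fair coin that nature cannot perturb then selects one of two final games, which use a constant $b\in(0,1]$:

- Flip two coins of bias $b\sigma$, and pay $1$ if they differ.
- Flip one coin of bias $b^2a\sigma$, and pay $1$ on heads.

The expected return is
$$
\frac12+\frac{b^2}4\big(\mathbb E[a\sigma]-\sigma^2\big).\tag{7}
$$

All transition probabilities are affine in nature's parameters, so $\mathcal P$ is an affine image of a cube. The nominal model is the one with all parameters zero. Every model in $\mathcal P$ has cost at most
$$
Q\Lambda^pN^{1-p/2}+2W(2\Lambda')^pN'^{\,1-p/2}+5b^p .
$$
Fix a rational $b$ with $5b^p\le\rho^p/2$. Since $p>2$, we can choose first $N$ and then $N'$, as odd squares of polynomial size, so that all biases lie in $[-1,1]$ and the first two terms are each at most $\rho^p/4$. Hence $\mathcal P\subseteq\mathcal B_p(\rho)$.

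**Unsatisfiable formulas.** The agent runs the program on the test coins it has observed. If the program rejects, the selected path leads from $o$ to $\mathrm{rej}$, and the potential differences along it sum to $\lambda\sigma$.

The coins of each selected edge give an unbiased estimate of its potential difference, with variance at most $\Lambda'^{-2}$. Summing along the path and dividing by $\lambda$ gives an estimate $\hat\sigma$ with
$$\mathbb E\big[|\hat\sigma-\sigma|\ \big|\ \text{test coins}\big]\le\frac{\sqrt\ell}{\lambda\Lambda'}\le0.01 .$$
The agent plays $a=\operatorname{sign}\hat\sigma$, which ensures $a\sigma\ge|\sigma|-2|\hat\sigma-\sigma|$. If the program accepts, it plays arbitrarily.

Acceptance has probability below $0.01$, so $\mathbb E[a\sigma]\ge|\sigma|-0.04$ for every model in $\mathcal P$. Since $|\sigma|\ge\sigma^2$, equation (7) gives
$$V^{*,\mathrm{rob}}\ge\tfrac12-0.01\,b^2 .$$

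**Satisfiable formulas.** Let nature fix a satisfying $y$, draw $\sigma$ uniformly from $\{\pm1\}$, and draw the free potentials independently and uniformly from $[-1,1]$. The test coins are then independent of $(\sigma,u)$.

Condition on an accepting outcome of the test coins. Let $Z$ be the set of nodes from which the selected edges lead to $\mathrm{rej}$. Then $o\notin Z$. Every nonfinal node has exactly one selected outgoing edge, so no selected edge joins $Z$ to its complement.

Change $\sigma$ from $-1$ to $1$, and add $2\lambda$ to every free potential in $Z$. This leaves all selected differences unchanged. The shift moves the law of the free potentials by at most $W\lambda=0.01$ in total variation. The laws of the agent's observations under the two values of $\sigma$ are therefore within $0.01$ of each other.

Rejection has probability at most $0.01$, so every policy has $\mathbb E[a\sigma]\le0.02$ against this distribution of models. A worst case is at most an average, so (7) gives
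$$V^{*,\mathrm{rob}}\le\tfrac12-0.245\,b^2 .$$

An approximation within $\varepsilon_0=b^2/10$ therefore decides satisfiability. ∎
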